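# LEVEL SPACING IN AN ARBITRARY EXTERNAL SOURCE: THE PLANAR LIMIT AS AN EXACT BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N\times N$ Gaussian matrix added to an arbitrary deterministic source. For complex Hermitian matrices we prove that the ordered eigenvalues lie in prescribed intervals with probability at most $\exp(-N^2F)$, where $F$ is the planar free energy of the constraint. This holds for every $N$ and every source, with no prefactor and no error term. It follows from a correlation inequality for the diagonal matrix elements.

For real, complex and quaternion matrices with a bounded source, we then show that $F$ determines the logarithm of the probability $E$ that a bounded interval is empty, with an error estimate uniform in the source. Where the density of states behaves as $|x|^\kappa$, $0\le\kappa<1$, this gives the law $-\ln E\asymp N^2s^{2\kappa+2}$ proposed by Brézin and Hikami, for intervals of length $s$ that contain on average many more than $(\ln N)^{20}$ levels. In the same range we obtain the exact constant at the closure of the gap for a two-valued source, in all three symmetry classes.

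## 1. INTRODUCTION

The distribution of level spacings is governed by the probability $E(I)$ that an interval $I=(x_0-s/2,\,x_0+s/2)$ contains no eigenvalue. We study it for

$$H=H_0+V,\qquad \mathbb P(dV)\propto e^{-\frac{\beta N}{4}{\rm Tr}V^2}dV. \tag{1.1}$$

Here $H_0$ is a given real diagonal $N\times N$ matrix, and $V$ is real symmetric, complex Hermitian or quaternion self-adjoint for $\beta=1,2,4$. The levels are $\lambda_1\le\dots\le\lambda_N$. Let $\mu$ be the empirical spectral measure of $H_0$, and $\sigma_t$ the semicircle law of variance $t$. The density of states is the free convolution $\rho=\mu\boxplus\sigma_1$, and $\tilde s=N\rho(I)$ is the number of levels that it assigns to $I$.

Brézin and Hikami [1,2] treated $\beta=2$ and a source with eigenvalues $\pm1$, for which a gap closes at the origin. They found $\ln E\sim-9\cdot2^{-25/3}N^2s^{8/3}$ for large spacings in the window $s\sim N^{-3/4}$. They proposed that in general $E$ is Gaussian in $\tilde s$, so that a density $|x|^\kappa$ gives the exponent $2\kappa+2$. Their explanation was that $E$ behaves as a partition function, with a free energy of order $N^2$. This presupposes that the planar limit, taken at a fixed interval, still governs an interval holding a vanishing fraction of the levels. That supposition is the subject of this paper.

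The asymptotics of [1] were proved and refined by Dai, Xu and Zhang [3], by a Riemann–Hilbert analysis of the Pearcey kernel. Without a source, large gaps are understood for all $\beta$ in the bulk and at edges [4,5], and there are finite $N$ bounds with unspecified constants [6]. Those works use determinants or tridiagonal models. For real matrices at the closure of a gap the local statistics are universal [7], but we know of no published determination of the large gap constant. For a general source, the planar limit was found by Matytsin [8] and established by Guionnet and Zeitouni [9,10]. Its error $o(N^2)$ leaves small intervals out of reach.

To define the planar limit for a given $H_0$, consider the model (1.1) with $\beta=2$, size $mN$ and source $H_0\otimes1_m$. We call it the $m$-th replica. As $m\to\infty$, its empirical spectral measure satisfies a large deviation principle in the weak topology, at speed $(mN)^2$, with a good rate function $S(\nu)$ ([9]; see also [11, Theorem 2.2]). We put

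$$F(I)=\inf\{S(\nu):\ \nu(I)=0\}. \tag{1.2}$$

More generally, a *box* $\mathcal B$ is a set of conditions $l_j\le\lambda_j\le r_j$, $j=1,\dots,N$, where infinite bounds are allowed. Let $\mathbb P_m(\mathcal B)$ be the probability that in the $m$-th replica the $j$-th group of $m$ consecutive levels lies in $[l_j,r_j]$ for every $j$. Let $F(\mathcal B)$ be the infimum of $S$ over the measures whose quantile function lies in $[l_j,r_j]$ on $(\frac{j-1}N,\frac jN)$ for every $j$.

**Theorem 1.** *Let $\beta=2$. For every $N$, every source, every box and every integer $m\ge1$,*

$$\mathbb P(\mathcal B)\le \mathbb P_m(\mathcal B)^{1/m^2},\qquad\text{and consequently}\qquad \mathbb P(\mathcal B)\le e^{-N^2F(\mathcal B)}. \tag{1.3}$$

The event that $I$ is empty with exactly $k$ levels on its left is a box. Its probability $E_k(I)$ therefore satisfies

$$E_k(I)\le e^{-N^2F(I)},\qquad E(I)\le (N+1)\,e^{-N^2F(I)}. \tag{1.4}$$

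Since (1.3) has no error term, it survives microscopic scaling limits. For example, when $H_0=0$ and the box is $\lambda_N\le2-y$, one has $F\sim y^3/12$ as $y\to0$ [12]. Hence the Tracy–Widom distribution obeys $F_2(-y)\le e^{-y^3/12}$ for all $y\ge0$.

The next result shows that $F$ is also accurate, in every symmetry class. The error involves a smoothed version of $\tilde s$,

$$\hat s=Ns^2+N\int\chi\,d\rho,\qquad \chi(x)=\frac{s^2}{s^2+(x-x_0)^2}. \tag{1.5}$$

**Theorem 2.** *Let $\beta\in\{1,2,4\}$, $N\ge2$, $\|H_0\|\le R$ and $I\subset[-R,R]$. Then, with $C$ depending only on $R$,*

$$\Big|\ln E(I)+\frac\beta2N^2F(I)\Big|\le C(\ln N)^{10}(1+\hat s)^{3/2}. \tag{1.6}$$

No regularity of the source or of $\rho$ is assumed. The law for large spacings now follows from estimates on $F$.

**Theorem 3.** *(a) Let $\frac12I$ be the middle half of $I$. There are absolute constants $c,C>0$ such that, for every source and bounded interval,*

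$$c\,[N\rho(\tfrac12I)]^2\le N^2F(I)\le C\,\tilde s\,\hat s. \tag{1.7}$$

*(b) In the setting of Theorem 2, let $s\le1$ and $\tilde s\ge1$. Suppose that, for some $0\le\kappa<1$ and $A\geq 1$,*

$$A^{-1}r^{1+\kappa}\le\rho([x_0-r,x_0+r])\le Ar^{1+\kappa}\qquad (s/4\le r\le1).$$

*Then, with constants depending only on $A,\kappa,R$,*

$$N^2F(I)\asymp\tilde s^{\,2}\asymp N^2s^{2\kappa+2},\qquad \ln E(I)=-\frac\beta2N^2F(I)\Big[1+O\Big(\frac{(\ln N)^{10}}{\sqrt{\tilde s}}\Big)\Big]. \tag{1.8}$$

*(c) Let $H_0$ have the eigenvalues $\pm1$, each $N/2$ times. Let $x_0=0$ and $N^{-3/4}\le s\le1$. For $\beta=1,2,4$,*

$$\ln E(I)=-\frac\beta2\,9\cdot2^{-25/3}N^2s^{8/3}\Big[1+O(s^{2/3})+O\Big(\frac{(\ln N)^{10}}{\sqrt{Ns^{4/3}}}\Big)\Big]. \tag{1.9}$$

Theorem 1 is an analogue of Chernoff's bound. A bound of this kind at speed $N$, for the upper tail of the largest eigenvalue, is known from superadditivity [13]. At speed $N^2$ we use instead the correlation inequality of Section 2, which leads to Theorem 1 in Section 3. Theorems 2 and 3 are proved in Sections 4 and 5, independently of Theorem 1. Three calculations are given in the appendices.

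## 2. A correlation inequality

Let $B_t$ be the Brownian motion on $n\times n$ Hermitian matrices, with density proportional to $e^{-{\rm Tr}B^2/2t}$. For a box $\mathcal B$, let $u(t,a)$ be the probability that the spectrum of $H={\rm diag}(a)+B_t$ lies in $\mathcal B$. Since the levels are ordered, we may take the sequences $l_j$ and $r_j$ nondecreasing. We may also take $l_j<r_j$, because otherwise $u=0$.

**Proposition 1.** *For $i\ne j$,*

$$\frac{\partial^2\ln u}{\partial a_i\partial a_j}=\frac1{t^2}{\rm Cov}(H_{ii},H_{jj}\mid\mathcal B)\le0. \tag{2.1}$$

The proof needs a bound on the response of a Coulomb gas to the motion of a wall, which is established in Appendix A. We write $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

**Lemma 1.** *Let $J_1,\dots,J_n$ be intervals of positive length with disjoint interiors, listed from left to right. Let $x_j\in J_j$ have joint density proportional to $\Delta(x)\prod_jw(x_j)$, with $w$ Gaussian. Move one finite endpoint to the right by $\delta$, in both intervals if it is common to two, keeping the intervals of positive length and their interiors disjoint. Then $\mathbb E\sum_jx_j$ increases by at most $\delta$.*

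*Proof of Proposition 1.* The equality follows by differentiating the Gaussian density. By symmetry we may take $i=1$ and $j=n$.

Let $x^k$ be the ordered spectrum of the upper left $k\times k$ block of $H$, and $|x^k|$ its sum. Then $H_{kk}=|x^k|-|x^{k-1}|$. For a unitarily invariant matrix with spectrum $x^n$, the rows $x^1,\dots,x^{n-1}$ are uniformly distributed over the interlacing arrays, whose volume is proportional to $\Delta(x^n)$ [14]. Given $\mathcal B$, the whole array therefore has density proportional to

$$\Delta(x^n)\exp\Big[-\frac1{2t}\sum_j(x^n_j)^2+\frac1t\sum_ka_k(|x^k|-|x^{k-1}|)\Big]\mathbf 1_{\rm interlacing}\,\mathbf 1_{x^n\in\mathcal B}. \tag{2.2}$$

The support is stable under coordinatewise maximum and minimum. On it, the mixed second derivatives of the logarithm of (2.2) are nonnegative. By the FKG inequality [15], an increasing and a decreasing function of the array have nonpositive covariance.

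Now $H_{11}=x^1_1$ is increasing, and it is a function of the lower rows. In the covariance we may thus replace $H_{nn}$ by its conditional mean given these rows. This mean depends only on $y=x^{n-1}$:

$$\theta(y)=\mathbb E\big[\,|x^n|\ \big|\ y\,\big]-|y|. \tag{2.3}$$

Given $y$, the top row has the law of Lemma 1, with

$$J_j=[\max(y_{j-1},l_j),\ \min(y_j,r_j)],\qquad y_0=-\infty,\quad y_n=+\infty.$$

When $y_j$ increases, at most one endpoint, possibly a common one, moves at any moment, and it moves at the speed of $y_j$. By the lemma, $\theta$ does not increase.

Any two rows $y\le y'$ for which the $J_j$ have positive length are joined, through such rows, by raising the coordinates one at a time, starting from the last. Hence $\theta$ is decreasing, which proves (2.1). ∎

## 3. Replicas of the source

The function $u$ solves the heat equation on Hermitian matrices. In terms of the eigenvalues, $L=\ln u$ satisfies

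$$\partial_tL=\frac12\sum_i(L_{ii}+L_i^2)+\sum_{i<j}\frac{L_i-L_j}{a_i-a_j}, \tag{3.1}$$

where subscripts denote derivatives. Since $L$ is smooth and symmetric, the quotient becomes $L_{ii}-L_{ij}$ when $a_i=a_j$.

Take now $n=mN$, with each condition of the box repeated $m$ times. For $a\in\mathbb R^N$ define

$$\ell(t,a)=m^{-2}L(t/m,\ a\otimes1_m). \tag{3.2}$$

In the group of $m$ variables equal to $a_i$, let $p_i$ be the second derivative of $L$ in one variable, and $q_i$ the mixed derivative in two different ones. The first derivative in any of them is $m\ell_i$, and $m\ell_{ii}=p_i+(m-1)q_i$. For distinct $a_i$, (3.1) reads

$$m^3\partial_t\ell=\sum_i\Big[\frac m2(p_i+m^2\ell_i^2)+\frac{m(m-1)}2(p_i-q_i)\Big]+m^3\sum_{i<j}\frac{\ell_i-\ell_j}{a_i-a_j}.$$

Eliminating $p_i$ gives

$$\partial_t\ell=\frac12\sum_i(\ell_{ii}+\ell_i^2)+\sum_{i<j}\frac{\ell_i-\ell_j}{a_i-a_j}-\frac12\Big(1-\frac1{m^2}\Big)\sum_iq_i. \tag{3.3}$$

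This is equation (3.1) for size $N$, with one additional term. By Proposition 1 that term is nonnegative.

Regard $v=e^\ell$ as a function of an $N\times N$ Hermitian matrix $A$. It is smooth and takes values in $(0,1]$. By (3.3), and by continuity at degenerate spectra, it is a supersolution of the heat equation. Itô's formula gives, for $0<\tau<t$,

$$v(t,A)\ge\mathbb E\,v(\tau,A+B_{t-\tau}). \tag{3.4}$$

As $\tau\to0$, $v(\tau,\cdot)$ tends to $1$ locally uniformly on the set where $l_j<\lambda_j<r_j$ for all $j$. The boundary of the box has probability zero, so Fatou's lemma gives $v(t,A)\ge\mathbb P(A+B_t\in\mathcal B)$.

With $A=H_0$ and $t=1/N$ this is the first inequality in (1.3). The measures admitted in the definition of $F(\mathcal B)$ form a closed set, so $\limsup_m m^{-2}\ln\mathbb P_m(\mathcal B)\le-N^2F(\mathcal B)$. This proves Theorem 1. ∎

## 4. The planar limit for small intervals

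We shall compare two models with the same source measure but different sizes or symmetry classes. Conditioning on a gap amounts to adding a drift to a matrix Brownian motion, an idea familiar from stochastic control [16] and used for matrix models in [17]. We copy the effect of this drift on the spectrum from one model to the other. A few levels may then remain in $I$, and we begin with the cost of removing them.

Let $\mathcal N$ be the number of levels in $I$, and put $\mathcal M=Ns^2+\sum_j\chi(\lambda_j)$. The following lemma is proved in Appendix B.

**Lemma 2.** *There is an absolute constant $C$ such that $\mathbb E\,e^{-C\mathcal N\mathcal M}\le2E(I)$.*

By the Gibbs variational inequality, any law $Q$ of the matrix then satisfies

$$-\ln E(I)\le{\rm Ent}(Q|\mathbb P)+C\,\mathbb E_Q[\mathcal N\mathcal M]+1, \tag{4.1}$$

where Ent is the relative entropy.

The lemma also identifies the limit of the gap probabilities $E^{(m)}$ of the replicas:

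$$\lim_{m\to\infty}(mN)^{-2}\ln E^{(m)}(I)=-F(I). \tag{4.2}$$

The upper bound holds because the set in (1.2) is closed. For the lower bound, take $\nu$ in that set with $S(\nu)<\infty$. It has finite logarithmic energy (see (5.1) below), hence no atom, so it belongs to the open set $\{\nu':\nu'(\bar I)<\eta\}$ for every $\eta>0$. On this set $\mathcal N\mathcal M\le\eta(1+s^2)(mN)^2$. We apply Lemma 2 and the large deviation lower bound, and let $\eta\to0$.

Write $\mu_A$ for the empirical spectral measure of a matrix $A$. Let $d$ be the uniform distance between distribution functions, and $W_2$ the quadratic transport distance. We use three facts.

**(i)** Free convolution with $\sigma_t$ does not increase $d$ [18]. It produces a density bounded by $1/(\pi\sqrt t)$ [19].

**(ii)** Put $\Lambda=(\ln N)^4$. For fixed $D$, large $N$, $\|A\|\le N^D$ and $N^{-D}\le t\le1$,

$$\mathbb P\big[d(\mu_{A+\sqrt tV},\ \mu_A\boxplus\sigma_t)>\Lambda/N\big]\le N^{-D}. \tag{4.3}$$

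This is the rigidity theorem of Huang and Landon [20, Corollary 3.2], for zero potential. They show that for $\beta\ge1$, any $\|A\|\le1$ and $t\le(\ln N)^{-2}$, the $i$-th level lies between the quantiles of $\mu_A\boxplus\sigma_t$ of indices $i\pm C(\ln N)^{7/2}$, for all $i$. Both the error in position and the probability of failure are smaller than any fixed power of $1/N$. Rescaling by a power of $N$ and using the density bound in (i) gives (4.3).

**(iii)** For two empirical measures of $N$ points,

$$d(\alpha\boxplus\sigma_t,\ \alpha'\boxplus\sigma_t)\le W_2(\alpha,\alpha')/(\pi\sqrt t). \tag{4.4}$$

To see this, let ${\rm Im}\,z>0$ and let $\omega$ be the subordination point [19], so that $z=\omega+t\int(\omega-x)^{-1}d\alpha$. Taking imaginary parts shows that $t\int|\omega-x|^{-2}d\alpha<1$. We have

$$\int\ln(z-x)\,d(\alpha\boxplus\sigma_t)=\int\ln(\omega-x)\,d\alpha+\frac{(z-\omega)^2}{2t},$$

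and the right side is stationary in $\omega$. Move the ordered points linearly from $\alpha$ to $\alpha'$. By the Cauchy–Schwarz inequality, this quantity changes by at most $W_2/\sqrt t$. Its imaginary part on the real axis gives (4.4).

The next lemma is the step that copies a displacement.

**Lemma 3.** *Let $\alpha,\tilde\alpha$ be compactly supported probability measures, and $A'$ a self-adjoint matrix of size $N'$. There is a self-adjoint $U'$ commuting with $A'$ such that*

$$\frac1{N'}{\rm Tr}\,U'^2\le W_2(\alpha,\tilde\alpha)^2,\qquad d(\mu_{A'+U'},\tilde\alpha)\le d(\mu_{A'},\alpha)+\frac1{N'}.$$

*Proof.* Let $X,\tilde X,X'$ be the quantile functions of $\alpha,\tilde\alpha,\mu_{A'}$, extended by $-\infty$ to the left of $(0,1)$ and by $+\infty$ to the right. With $\eta=d(\mu_{A'},\alpha)$, we have $X(y-\eta)\le X'(y)\le X(y+\eta)$ almost everywhere.

Let $Y(y)$ be the point of $[\tilde X(y-\eta),\tilde X(y+\eta)]$ nearest to $X'(y)$. Then $Y$ is nondecreasing. Where $Y>X'$ the difference is at most $(\tilde X-X)_+(y-\eta)$, and where $Y<X'$ it is at most $(\tilde X-X)_-(y+\eta)$. Hence $\|Y-X'\|_2\le\|\tilde X-X\|_2$.

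Take as new eigenvalues the averages of $Y$ over the cells $(\frac{i-1}{N'},\frac i{N'})$. Averaging does not increase the $L^2$ distance to $X'$, and it adds at most $1/N'$ to $\eta$. ∎

**Proposition 2.** *Consider two models $(N,\beta)$ and $(N',\beta')$ with the same source measure $\mu$ on $[-R,R]$, where $N/2\le N'\le2N$ and $N\geq 2$. For $I\subset[-R,R]$ put $f=-\frac2{\beta N^2}\ln E(I)$, and define $f'$ likewise for the second model. Then*

$$N^2(f'-f)\le C(\ln N)^{10}(1+\hat s)^{3/2}. \tag{4.5}$$

*Proof.* Constants may depend on $R$. Taking $Q=\mathbb P$ in (4.1) shows that $0\le f,f'\le C$, so we may assume $N$ large. Since $\mathcal N\le\frac54\mathcal M$ and $\chi$ has total variation $2$, the same choice and (4.3) give

$$N^2f,\ N^2f'\le C(\hat s+\Lambda)^2. \tag{4.6}$$

We may therefore assume $\hat s\ge1$. As $\hat s\le N(s^2+s)$, this implies $s\ge c/N$.

*Step 1: a margin.* Let $\delta=N^{-4}$, and let $I^+$ be $I$ enlarged by $2\delta$ on each side. Write $f^+$ for the corresponding value of $f$. The dilation $H\mapsto x_0+(1+4\delta/s)(H-x_0)$ turns a gap $I$ into a gap $I^+$, and has Jacobian at least $1$. It changes the Gaussian exponent by at most $CN(\delta/s)({\rm Tr}V^2+N)$. The conditional mean of ${\rm Tr}V^2$ given the gap is at most $CN$, because $E(I)\ge e^{-CN^2}$. By Jensen's inequality, $N^2f^+\le N^2f+C$.

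*Step 2: the first model.* Put $\epsilon=(4+\hat s)^{-1/2}$, and let $K$ be the first integer with $(1-\epsilon)^K\le N^{-20}$. Define $t_j=1-(1-\epsilon)^j$ for $j\le K$, $t_{K+1}=1$, and $\tau_j=t_{j+1}-t_j$. Then

$$K\le C\epsilon^{-1}\ln N,\qquad \tau_{j+1}\ge(1-\epsilon)\tau_j,\qquad\tau_j\ge N^{-21}.$$

Write $V$ as a sum of independent Gaussian increments with variances in the proportions $\tau_j$, and condition on $I^+$ being empty. The conditioned law has relative entropy $\frac\beta2N^2f^+$. By the chain rule, this is the sum of the mean entropies of the increments given their past.

Apply Talagrand's Gaussian transport inequality [21] to each increment. It realizes the conditioned process, started from $H_0$, as

$$H_{j+1}=H_j+\sqrt{\tau_j}\,V_j+U_j,\qquad\sum_{j=0}^K\frac{\mathbb E\,w_j^2}{\tau_j}\le2f^+,\qquad w_j^2=\frac1N{\rm Tr}\,U_j^2. \tag{4.7}$$

Each $V_j$ has the law of $V$ and is independent of the preceding steps. The matrix $H_{K+1}$ has no level in $I^+$.

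*Step 3: the second model.* Start from the second source $H_0'$ and set

$$H'_{j+1}=H'_j+U'_j+\sqrt{\tau_j}\,V'_j,$$

with new independent Gaussian matrices $V'_j$ of type $(N',\beta')$. Take $U'_0=0$. For $j\ge1$ take $U'_j$ from Lemma 3, with $A'=H'_j$, $\alpha=\mu_{H_j-U_{j-1}}$ and $\tilde\alpha=\mu_{H_j}$. By the Hoffman–Wielandt inequality, ${\rm Tr}\,U_j'^2\le N'w_{j-1}^2$.

Given the whole first process, the $U'_j$ are predictable shifts of Gaussian increments. By convexity of the entropy, the law $Q'$ of $H'_{K+1}$ therefore satisfies

$${\rm Ent}(Q'|\mathbb P')\le\frac{\beta'N'^2}4\sum_{j=1}^K\frac{\mathbb E\,w_{j-1}^2}{\tau_j}\le\frac{\beta'N'^2}2\,\frac{f^+}{1-\epsilon}. \tag{4.8}$$

*Step 4: the remaining levels.* By (4.7), Markov's inequality and (4.3), the following hold outside an event of probability $N^{-5}$:

- all the matrices have norm at most $N^{10}$;
- the rigidity estimate holds at every Gaussian step of both processes;
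- $H_{K+1}-H_K$ and $\sqrt{\tau_K}\,V'_K$ have norm at most $\delta$.

By (i) and Lemma 3, the distance $d(\mu_{H'_j+U'_j},\mu_{H_j})$ then grows by at most $C\Lambda/N$ at each step. At $j=K$ it is at most $Cr/N$, where $r=K\Lambda$. Since $H_K$ has no level within distance $\delta$ of $I$, the matrix $H'_{K+1}$ has $\mathcal N'\le Cr$ levels in $I$.

To bound $\mathcal M'$, follow the measure $\mu_{H_j}\boxplus\sigma_{1-t_j}$, which equals $\rho$ at $j=0$. By (i)–(iii),

$$d(\mu_{H_K}\boxplus\sigma_{1-t_K},\ \rho)\le\frac rN+\sum_{j<K}\frac{w_j}{\sqrt{1-t_{j+1}}}.$$

For $j<K$ we have $1-t_{j+1}\ge\tau_j/2\epsilon$. By (4.7) and the Cauchy–Schwarz inequality, the mean of the last sum is at most $C\sqrt{\epsilon Kf^+}\le C\sqrt{f^+\ln N}$.

The function $\chi$ has total variation $2$ and Lipschitz constant at most $CN$. The last Gaussian step, and the last free convolution, displace the spectrum by at most $\delta$. We conclude that

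$$\mathbb E[\mathcal N'\mathcal M']\le Cr\big(\hat s+r+N\sqrt{f^+\ln N}\big)+C. \tag{4.9}$$

Insert (4.8) and (4.9) in (4.1) for the second model. With (4.6), Step 1 and $r\le C\epsilon^{-1}(\ln N)^5$, this gives (4.5). ∎

To prove Theorem 2, apply the proposition in both directions, first to the models $(N,\beta)$ and $(N,2)$, and then to the replicas of orders $2^j$ and $2^{j+1}$ for all $j\ge0$. For the replica of order $2^j$, $\hat s$ becomes $2^j\hat s$. The total change in $N^2f$ is at most

$$C\sum_{j\ge0}4^{-j}\,[\ln(2^jN)]^{10}(1+2^j\hat s)^{3/2}\le C'(\ln N)^{10}(1+\hat s)^{3/2}.$$

By (4.2) the limit of $f$ is $F(I)$. ∎

## 5. The law for large spacings

We now prove Theorem 3. Taking $Q=\mathbb P$ in (4.1) for the replicas and using (4.2) gives the upper bound in (1.7).

For the lower bound, write $\Sigma(\nu)=\iint\ln|x-y|\,d\nu\,d\nu$. The rate function is [9,11]

$$S(\nu)=\frac12\int x^2\,d(\nu+\mu)-\Sigma(\nu)-\mathcal J(\mu,\nu)+{\rm const}, \tag{5.1}$$

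where $\mathcal J$ is the planar limit of the logarithm of the Itzykson–Zuber integral. When $\mu$ is compactly supported, $\nu$ has finite second moment, and $\Sigma(\mu),\Sigma(\nu)$ are finite, Matytsin's formula [10, Property 2.2] states that

$$S(\nu)+\frac12\Sigma(\nu)=\frac12\Sigma(\mu)+\frac12\inf\int_0^1\!\!\int\Big(\frac{j_t^2}{\varrho_t}+\frac{\pi^2}3\varrho_t^3\Big)dx\,dt.$$

The infimum is over solutions of $\partial_t\varrho+\partial_xj=0$ leading from $\mu$ to $\nu$. The integrand is convex and the constraint is linear, so $S+\frac12\Sigma$ is convex in $\nu$. This extends to atomic $\mu$, because displacing $\mu$ by at most $\eta$ changes $\mathcal J$ by at most $\eta\int|x|\,d\nu$.

Apply this convexity on the segment from $\rho$ to $\nu$. Since $S(\rho)=0$ and $\Sigma$ is quadratic,

$$0\le S((1-\theta)\rho+\theta\nu)\le\theta S(\nu)+\tfrac12\theta(1-\theta)\Sigma(\nu-\rho).$$

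Letting $\theta\to0$, and using hats for Fourier transforms, we obtain

$$S(\nu)\ge-\frac12\Sigma(\nu-\rho)=\frac12\int_0^\infty|\hat\nu(k)-\hat\rho(k)|^2\,\frac{dk}k. \tag{5.2}$$

Let $\varphi\ge0$ be a fixed smooth bump, rescaled to equal $1$ on $\frac12I$ and to vanish outside $I$. The integral $\int_0^\infty k|\hat\varphi|^2dk$ does not depend on the scale. If $\nu(I)=0$, the Cauchy–Schwarz inequality and (5.2) give

$$\rho(\tfrac12I)^2\le\Big|\int\varphi\,d(\nu-\rho)\Big|^2\le C\,S(\nu).$$

This proves (a).

Under the hypothesis of (b), summing over dyadic distances from $x_0$ gives $\int\chi\,d\rho\le Cs^{1+\kappa}$, since $\kappa<1$. Thus $N\rho(\frac12I)$, $\tilde s$ and $\hat s$ are all of order $Ns^{1+\kappa}$. Part (b) follows from (a) and Theorem 2.

For the source $\pm1$ the density of states behaves as $|x|^{1/3}$ [2], so the same estimates hold with $\kappa=1/3$. In Appendix C we solve the planar problem for this source and find

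$$F(I)=9\cdot2^{-25/3}s^{8/3}\,[1+O(s^{2/3})]. \tag{5.3}$$

With Theorem 2, this proves (c). ∎

## 6. SUMMARY AND DISCUSSION

For complex Hermitian matrices, the planar free energy bounds the probability of every box at every finite $N$, whatever the source. The reason is equation (3.3). Changing the size of the matrix adds a single term to the diffusion equation, and the conditioning on a box fixes the sign of that term.

In all three symmetry classes, and for bounded sources, the same free energy gives the asymptotic value of $\ln E$ far below the macroscopic scale. This justifies the partition function argument of [1] at power-law points with $0\le\kappa<1$, in the range $\tilde s\gg(\ln N)^{20}$. At the closure of the gap, the constant for real matrices is one half of the one found in [1].

The results have three limitations. The exact inequality is proved only for $\beta=2$. Part (b) of Theorem 3 determines the order of $F$, but does not evaluate a constant for general $\kappa$. Finally, because of the logarithm in (1.6), formula (1.9) does not give the asymptotics in which $N\to\infty$ is taken first at fixed $\tilde s$. In that regime our result is the upper bound on $E_k$ in (1.4).

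## Appendix A: Response to the motion of a wall

We prove Lemma 1. Take first $w=1$ and bounded intervals $J_j=[\alpha_j,\gamma_j]$. The partition function is $Z=\det[\int_{J_j}x^{k-1}dx]_{j,k\le n}>0$.

The polynomial $\phi(x)=\mathbb E\prod_j(x-x_j)$ satisfies $\int_{J_j}\phi=0$ for each $j$, since this integral is a determinant with two equal rows, divided by $Z$. So $\phi$ has one zero inside each $J_j$, and it has the sign $(-1)^{n-i}$ between $J_i$ and $J_{i+1}$.

Let $A=\sum_jA_j\mathbf 1_{J_j}$ be the step function such that

$$\int A\,p\,dx=\text{coefficient of }x^{n-1}\text{ in }p,\qquad\deg p\le n-1. \tag{A.1}$$

By Cramer's rule, $A_j=(-1)^{n-j}Z_j/Z$, where $Z_j>0$ is the partition function with $J_j$ omitted.

Let $e$ be the moving endpoint, and let a dot denote $d/de$. The mean $M=\mathbb E\sum x_j$ is minus the coefficient of $x^{n-1}$ in $\phi$. Differentiating $\int_{J_j}\phi=0$ gives

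$$\dot M=-\int A\dot\phi=\sum_jA_j\,[\phi(\gamma_j)\dot\gamma_j-\phi(\alpha_j)\dot\alpha_j]. \tag{A.2}$$

The primitive $\Phi(x)=\int_e^x\phi$ takes the same value $\Phi_j$ at both ends of $J_j$. Apply (A.1) to the derivative of the polynomial $\Phi(x)/(x-e)$. The intervals that have $e$ as an endpoint contribute exactly (A.2). Hence

$$\dot M=\frac n{n+1}+\sum_{j:\ e\notin J_j}\Phi_j\int_{J_j}\frac{A(x)\,dx}{(x-e)^2}. \tag{A.3}$$

We show that the last sum is nonpositive. By reflection it is enough to treat the intervals to the right of $e$. For these, $\Phi_j$ is the sum of the integrals of $\phi$ over the gaps $(\gamma_i,\alpha_{i+1})$ between $e$ and $J_j$. Their total contribution is therefore a sum, over the nonempty gaps to the right of $e$, of the terms

$$T_i\int_{\gamma_i}^{\alpha_{i+1}}\phi,\qquad T_i=\int_{x\ge\alpha_{i+1}}\frac{A(x)\,dx}{(x-e)^2}.$$

It suffices to show that $(-1)^kT_i\ge0$, where $k=n-i-1$. We use an interpolation argument of the Markov–Stieltjes type.

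Choose points $y_j\in[\gamma_j,\alpha_{j+1}]$ and put

$$q_-(x)=\prod_{j<i}(x-y_j),\qquad q_+(x)=\prod_{i<j<n}(x-y_j),\qquad h(x)=\frac1{(x-e)^2q_-(x)}.$$

All poles of $h$ lie to the left of $\alpha_{i+1}$. So $h$ is completely monotone on $[\alpha_{i+1},\infty)$, and its divided differences of order $l$ there have the sign $(-1)^l$.

Let $g$ be the polynomial of degree less than $k$ that interpolates $h$ at the $k$ zeros of $q_+$, with $g=0$ if $k=0$. On $[\alpha_{i+1},\infty)$ the difference $h-g$ has the sign of $(-1)^kq_+$. For $x\le\gamma_i$ every term in Newton's formula for $g$ is nonnegative, so $g\ge0$ there.

Since $\deg(q_-g)<n-1$, (A.1) gives

$$T_i=\int_{x\ge\alpha_{i+1}}A\,q_-\,(h-g)\,dx-\int_{x\le\gamma_i}A\,q_-\,g\,dx.$$

In the first integral $q_->0$ and $Aq_+\ge0$, so it has the sign $(-1)^k$. In the second, $Aq_-$ has the sign $(-1)^{n-i}=-(-1)^k$. Thus $(-1)^kT_i\ge0$, and $\dot M\le n/(n+1)<1$.

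It remains to produce the weight $w=e^{-(x-a)^2/2t}$. For large $l$, add $l$ disjoint intervals shrinking to each of the two points $a\pm\sqrt{2tl}$. In the limit the new particles add a constant to $M$, and give the old ones the weight $(1-(x-a)^2/2tl)^l$. The inequality $M(e+\delta)-M(e)\le\delta$ survives this limit and the limit $l\to\infty$. Unbounded intervals are obtained from bounded ones by dominated convergence. ∎

## Appendix B: Removing levels from the interval

We prove Lemma 2. The density $p$ of the unordered levels is proportional to

$$|\Delta(\lambda)|^\beta\,e^{-\frac{\beta N}4\sum\lambda_j^2}\int e^{\frac{\beta N}2{\rm Tr}(H_0\,U{\rm diag}(\lambda)U^*)}\,dU.$$

By Hölder's inequality, the group integral is log-convex in $\lambda$. Fix $\lambda_2,\dots,\lambda_N$ and regard $p$ as a function of $\lambda_1=x$. Then

$$\ln p(x)\le\frac{\ln p(x+y)+\ln p(x-y)}2+\frac{\beta Ny^2}4-\frac\beta2\sum_{j\ge2}\ln\Big|1-\frac{y^2}{(x-\lambda_j)^2}\Big|. \tag{B.1}$$

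Take $x\in I$ and average over $y\in[s,2s]$. The average of $-\ln|1-y^2/\xi^2|$ is bounded above, and is $O(s^2/\xi^2)$ for large $|\xi|/s$. For $\xi=x-\lambda_j$ it is therefore at most $C\chi(\lambda_j)$.

The points $x\pm y$ lie in $I'=\{s/2\le|x-x_0|\le5s/2\}$. Jensen's inequality and an integration over $x\in I$ give

$$\int_Ip\,dx\le\exp\Big[C\Big(Ns^2+\sum_{j\ge2}\chi(\lambda_j)\Big)\Big]\int_{I'}p\,dx. \tag{B.2}$$

We have $\chi\ge\frac45$ on $I$ and $\frac18\le\chi\le\frac45$ on $I'$. So moving a level from $I$ to $I'$ does not increase $\mathcal M$, and $I'$ contains at most $8\mathcal M$ levels.

Let $\Omega_{k,l}=\{\mathcal N=k,\ \mathcal M\le l\}$. By the symmetry of $p$ and (B.2), for $k\ge1$,

$$k\,\mathbb P(\Omega_{k,l})=N\,\mathbb P(\lambda_1\in I,\ \Omega_{k,l})\le Ne^{Cl}\,\mathbb P(\lambda_1\in I',\ \Omega_{k-1,l})\le8l\,e^{Cl}\,\mathbb P(\Omega_{k-1,l}).$$

By iteration, $\mathbb P(\Omega_{k,l})\le e^{C_1kl}E(I)$ with $C_1$ absolute.

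When $\mathcal N\ge1$ we have $\mathcal M\ge\frac45$, so the integer $l=\lceil\mathcal M\rceil$ is at most $\frac94\mathcal M$. Therefore

$$\mathbb E\,e^{-C_2\mathcal N\mathcal M}\le E(I)\Big[1+\sum_{k,l\ge1}e^{-(4C_2/9-C_1)kl}\Big]\le2E(I)$$

for a large enough absolute constant $C_2$. ∎

## Appendix C: The planar free energy at the closure of a gap

Let the source be $\pm1$, and let $I=(-b,b)$ with $b=s/2$ small. We use the interpretation of the $\beta=2$ model by non-intersecting Brownian paths, as in [22].

Let $x^-$ and $x^+$ be the lower and upper halves of the ordered spectrum $x$. By the Karlin–McGregor formula, the density of $x$ is

$$C_N\,\Delta(x)\Delta(x^-)\Delta(x^+)\,e^{-\frac N2\sum x_j^2+N\sum x_j^+-N\sum x_j^-}\ \Pi(x). \tag{C.1}$$

The normalization $C_N$ is a product of powers and factorials, and $N^{-2}\ln C_N$ converges. The factor $\Pi(x)\le1$ is the probability that two independent families of non-intersecting Brownian bridges, one from $-1$ to $x^-$ and one from $1$ to $x^+$, avoid each other.

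Without $\Pi$, (C.1) is a Coulomb gas of Angelesco type. It obeys the usual large deviation bounds [23], with the convex energy

$$\mathcal A=\sum_\pm\Big[\int\Big(\frac{x^2}2\mp x\Big)d\nu_\pm-\Sigma(\nu_\pm)\Big]-\iint\ln|x-y|\,d\nu_+d\nu_-+{\rm const}.$$

Let $\mathcal A(b)$ be its minimum over measures $\nu_\pm$ of mass $\frac12$ on $\pm[b,\infty)$.

By Section 5, $S$ is convex, so the infimum (1.2) is attained at an even measure. That measure has mass $\frac12$ on each side of $I$. Since $\Pi\le1$, it follows that $F(I)\ge\mathcal A(b)$. We now find the minimizer of $\mathcal A$ and prove that equality holds.

*The minimizer.* For $p>0$, let $c>\sqrt{1+p^2}$ solve

$$\frac{2c^3}{c^2+p^2}-\frac c{c^2-p^2}=1. \tag{C.2}$$

The left side increases to infinity with $c$ and is less than $1$ at $c=\sqrt{1+p^2}$, so there is exactly one solution. Put

$$w=\frac{(c^2-p^2)^2}{c^2+p^2},\qquad X(z)=z+\frac{wz}{z^2-c^2},\qquad Y(z)=z-\frac{(1-w)z}{z^2-p^2}.$$

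Direct substitution gives $X'(p)=0$, $Y(c)=1$ and $Y'(c)=1/w$. Since $Y(c)<c$, we have $w<1$, and $Y$ maps the upper half plane into itself. As $p\to0$,

$$c=1+p^2+O(p^4),\qquad w=1-p^2+O(p^4),\qquad X(p)=\frac{2p^3}{c^2+p^2}. \tag{C.3}$$

We choose the small value of $p$ for which $X(p)=b$.

The function $X$ has one more positive critical point, beyond $c$, with critical value $b'>b$. Its three inverse branches $z_0(x),z_\pm(x)$ tend to $\infty,\pm c$ as $x\to\infty$. The identity

$${\rm Im}\,X(z)={\rm Im}\,z\,\Big[1-\frac w2\sum_\pm|z\mp c|^{-2}\Big]$$

shows, as in [19], that $z_\pm$ is analytic off $\pm[b,b']$ and exchanges the two half planes. Hence $G_\pm=Y(z_\pm)\mp1$ is the transform $\int(x-y)^{-1}d\nu_\pm(y)$ of a positive measure $\nu_\pm$ with support $\pm[b,b']$. Its mass is $wY'(c)/2=\frac12$.

The sum $Y(z_0)+Y(z_+)+Y(z_-)$ is rational in $x$. Its singularities at $\pm b$ are at most inverse square roots, so it is a polynomial. By its behavior at infinity it equals $x$. Thus $Y(z_0)=x-G_+-G_-$.

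The derivative of the effective potential acting on $\nu_+$ is then

$$x-1-G_--2\,{\rm Re}\,G_+={\rm Re}\,[Y(z_0)-Y(z_+)].$$

It vanishes on $(b,b')$, where $z_0$ and $z_+$ are complex conjugates. It is positive for $x>b'$, where $z_0>z_+>p$. These are the variational conditions for $\nu_+$, and those for $\nu_-$ follow by symmetry. So $(\nu_-,\nu_+)$ is the minimizer.

*The two families stay apart.* We have $z_+(0)=\sqrt{c^2-w}$, and so

$$1+G_+(0)=\sqrt{c^2-w}\ \frac{c^2-p^2-1}{c^2-p^2-w}>0. \tag{C.4}$$

At time $t$, the upper family of bridges is the spectrum of $(1-t)+t\,{\rm diag}(x^+)+\tilde B_t$. Here $\tilde B$ is a Hermitian Brownian bridge whose entries have variance $t(1-t)/N$.

Suppose that $x^+\subset[b,b']$ and $N^{-1}\sum\delta_{x_j^+}\to\nu_+$. For $0<t<1$ the lowest level converges to the left edge of the corresponding free convolution [24], which is

$$\sup_{z<tb}\Big[1-t+z-t(1-t)\int\frac{d\nu_+(x)}{tx-z}\Big]\ge(1-t)\,[1+G_+(0)]>0.$$

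The lowest level is $1$ at $t=0$, and at least $b$ at $t=1$. The bridges $\tilde B$ are equicontinuous in operator norm, in probability and uniformly in $N$. So the upper family stays positive with probability tending to one, and by symmetry the lower family stays negative.

Thus $\Pi\to1$ along such configurations. The Coulomb gas lower bound, restricted to $\pm[b,b']$, gives $F(I)\le\mathcal A(b)$.

*The derivative.* The translates of $\nu_\pm$ by $\pm\delta$ are admissible for $b+\delta$, for small $\delta$ of either sign. Using them as trial measures, and the continuity of the minimizer in $b$, we get

$$\mathcal A'(b)=2\int(x-1-G_-)\,d\nu_+=\frac1{\pi i}\oint(x-1-G_--G_+)\,G_+\,dx.$$

The contour surrounds $[b,b']$, and we have used $\oint G_+^2\,dx=0$.

The integrand is $(Y(z_0)-1)(Y(z_+)-1)$. It is symmetric in $z_0$ and $z_+$, so its only singularity inside the contour is a pole at $b$. Near that point $(z-p)^2\sim2(x-b)/X''(p)$, and the residue is $-(1-w)^2X''(p)/8$. With (C.3) this gives

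$$\frac{dF}{db}=\frac{(1-w)^2\,p\,(p^2+3c^2)}{2(c^4-p^4)}=\frac32\Big(\frac b2\Big)^{5/3}[1+O(b^{2/3})]. \tag{C.5}$$

By (1.7), $F\to0$ as $b\to0$. Integrating, $F=\frac98(b/2)^{8/3}[1+O(b^{2/3})]$, which is (5.3). ∎

## References

[1] E. Brézin and S. Hikami, Level spacing of random matrices in an external source, Phys. Rev. E 58 (1998) 7176.

[2] E. Brézin and S. Hikami, Universal singularity at the closure of a gap in a random matrix theory, Phys. Rev. E 57 (1998) 4140.

[3] D. Dai, S.-X. Xu and L. Zhang, Commun. Math. Phys. 382 (2021) 1769.

[4] B. Valkó and B. Virág, Ann. Probab. 38 (2010) 1263.

[5] *Large-gap asymptotics for β-ensembles*, arXiv:2612.43767.

[6] M. Ledoux and B. Rider, Electron. J. Probab. 15 (2010) 1319.

[7] G. Cipolloni, L. Erdős, T. Krüger and D. Schröder, Pure Appl. Anal. 1 (2019) 615.

[8] A. Matytsin, Nucl. Phys. B 411 (1994) 805.

[9] A. Guionnet and O. Zeitouni, J. Funct. Anal. 188 (2002) 461; addendum, 216 (2004) 230.

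[10] A. Guionnet, Commun. Math. Phys. 244 (2004) 527; arXiv:math/0211131.

[11] S. Belinschi, A. Guionnet and J. Huang, Large deviation principles via spherical integrals, arXiv:2004.07117.

[12] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. 97 (2006) 160201.

[13] K. Johansson, Commun. Math. Phys. 209 (2000) 437.

[14] Yu. Baryshnikov, Probab. Theory Relat. Fields 119 (2001) 256.

[15] S. Karlin and Y. Rinott, J. Multivariate Anal. 10 (1980) 467.

[16] M. Boué and P. Dupuis, Ann. Probab. 26 (1998) 1641.

[17] Y. Dabrowski, A Laplace principle for Hermitian Brownian motion and free entropy I, arXiv:1604.06420.

[18] H. Bercovici and D. Voiculescu, Indiana Univ. Math. J. 42 (1993) 733.

[19] P. Biane, Indiana Univ. Math. J. 46 (1997) 705.

[20] J. Huang and B. Landon, Probab. Theory Relat. Fields 175 (2019) 209; arXiv:1612.06306.

[21] M. Talagrand, Geom. Funct. Anal. 6 (1996) 587.

[22] A. I. Aptekarev, P. M. Bleher and A. B. J. Kuijlaars, Large $n$ limit of Gaussian random matrices with external source, part II, arXiv:math-ph/0408041.

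[23] P. Eichelsbacher, J. Sommerauer and M. Stolz, J. Math. Phys. 52 (2011) 073510.

[24] M. Capitaine, C. Donati-Martin, D. Féral and M. Février, Electron. J. Probab. 16 (2011) 1750.
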